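# ON ADAPTIVE CONTROL OF PARTIALLY OBSERVED MARKOV CHAINS BY FINITE AUTOMATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite, partially observed Markov chain, depending continuously on an unknown parameter from a compact set, is considered under the expected long run average cost. The parameter must not affect which transitions and observations are possible, and the positive densities must obey a two-sided square integrable bound. No ergodicity, identifiability or observation of the cost is assumed. It is shown that the average cost of any adaptive control over a sufficiently long horizon is reproduced in the long run by one randomized finite automaton, within $\varepsilon$ and for all parameter values at once. An explicit tower of exponentials is a sufficient horizon, and the height of any such tower must grow with the number of states. Consequently the finite horizon Bayesian and minimax values converge, and automata are nearly optimal for both criteria. For known signals in convex position observed in white noise, this yields a necessary and sufficient condition for the existence of nearly self-optimizing controls.

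*2020 Mathematics Subject Classification:* Primary 93E35, 90C40; Secondary 93E20.

*Key words and phrases:* adaptive control, partial observation, long run average cost, finite memory, uniform value, least favourable prior.

## 1. Introduction

Let $x_k$ $(k=0,1,\dots)$ be a controlled process in $E=\{1,\dots,s\}$, seen only through observations $y_1,y_2,\dots$ in a standard Borel space $Y$. Given the past, if $x_k=i$ and the action $v_k=v$ is applied, then $(x_{k+1},y_{k+1})$ has the law
$$p^\alpha(j,y\mid i,v)\,Q(dy),$$
where $Q$ is a fixed probability measure. The action $v$ and the unknown parameter $\alpha$ lie in compact metric spaces $V$ and $A$, and $x_0$ has law $\mu^\alpha$.

A *control* $u$ chooses $v_k$ as a measurable function of $y_1,\dots,y_k$ and of an independent random element. It has no access to $\alpha$. For a cost $c^\alpha(i,v)\in[0,1]$, which need not be observed, put
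$$J_n^\alpha(u)=n^{-1}\mathbf E^\alpha\sum_{k=0}^{n-1}c^\alpha(x_k,v_k),\qquad J^\alpha(u)=\limsup_{n\to\infty}J_n^\alpha(u),\qquad \lambda^\alpha=\inf_uJ^\alpha(u).$$

An *automaton* is a control with finitely many memory states, each of which prescribes an action. The initial memory state is random. After each observation the memory moves with probabilities that depend only on its present state and on the cell of a fixed finite partition of $Y$ containing that observation. Finite mixtures of automata are automata.

The following assumptions are in force unless stated otherwise.

**(A.1)** The Boolean matrix $B(v,y)$ with entries $\mathbf 1\{p^\alpha(j,y\mid i,v)>0\}$ does not depend on $\alpha$.

**(A.2)** $p^\alpha(j,y\mid i,v)$, $c^\alpha(i,v)$ and $\mu^\alpha(i)$ are continuous in $(\alpha,v)$.

**(A.3)** There are an integer $b\ge2$ and a positive function $\Lambda$ with $\int\Lambda^2dQ\le b$ such that $\sum_jp^\alpha(j,y\mid i,v)\le\Lambda(y)$ and every positive $p^\alpha(j,y\mid i,v)$ is at least $1/\Lambda(y)$. For each $v$, every value of $B(v,\cdot)$ has $Q$-probability zero or at least $1/b$.

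If $V$ and $Y$ are finite, (A.3) follows from (A.1) and (A.2). The assumptions also cover a chain with transition matrices $P^{v\alpha}$ observed through
$$y_k=h^\alpha(x_k)+\xi_k,\tag{1}$$
with independent standard normal vectors $\xi_k$. Here it suffices that the data be continuous, that the zero entries of $P^{v\alpha}$ not depend on $\alpha$, and that the other entries be at least some $\beta>0$. The chain may have traps, actions may be irreversible, and $h^\alpha$ may carry no information at all.

Di Masi and Stettner [4] studied (1) when $h$ is a known vector of state indicators and all transition probabilities are bounded away from zero. They showed that finitely many control laws are enough for the whole of $A$. Assuming that the cost is reported periodically, they then built a nearly self-optimizing procedure.

Our aim is to show that a finite reduction of this kind holds without ergodicity and without any special observation structure. The main result, Theorem 1, gives an explicit $N(\varepsilon)$ such that, for every control $u$ and every $n\ge N(\varepsilon)$, some automaton $a$ satisfies
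$$\sup_{\alpha\in A}|J^\alpha(a)-J_n^\alpha(u)|\le\varepsilon .$$

Section 2 shows how a control can be closed into a loop. Section 3 proves Theorem 1 and shows that towers of exponentials are unavoidable in it. Section 4 treats the Bayesian and minimax problems. When $V$ and $Y$ are finite, the Bayesian result holds for every prior on finite state models, with no further assumption. Section 5 returns to the observations of [4] and characterizes the families for which nearly self-optimizing controls exist.

For a known parameter and finitely many actions and observations, Rosenberg, Solan and Vieille [9] proved that the finite horizon values converge and that one control is nearly optimal for all long horizons. Extensions are due to Renault [8] and to Venel and Ziliotto [12]. The closest result to ours is that of Chatterjee, Saona and Ziliotto [3], who proved that finite memory suffices in that setting. From them we take the idea of restarting a control from representative histories indexed by information on supports.

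These theorems cover a finite set $A$, since $\alpha$ can be added to the hidden state. Their proofs use compactness of the conditional laws in total variation, which fails for a continuum of parameters. An example in Section 4 shows that the adaptive problem on $A$ need not even be approximated by those on its finite subsets. The proof below is direct and uses neither the filter nor an ergodic theorem. To our knowledge its explicit bound is new also for a known parameter.

Results on learning a partially observed chain address a different situation, in which mistakes can be undone. For instance, [5] assumes connectedness and observed rewards, and [10] assumes positive transition matrices and a sensor of full rank.

## 2. Closing a control into a loop

We first reduce the problem to finitely many actions and observations.

**Lemma 1.** *Let $u$ be a control, $n\ge1$ and $\eta>0$. There are a finite set $V_0\subset V$, a finite partition $\mathcal G$ of $Y$ on whose cells the matrices $B(v,\cdot)$, $v\in V_0$, are constant, and a finite mixture $u'$ of deterministic controls using only $V_0$ and $\mathcal G$, such that $\sup_\alpha|J_n^\alpha(u')-J_n^\alpha(u)|\le\eta$.*

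**Proof.** By dominated convergence, $(\alpha,v)\mapsto p^\alpha(j,\cdot\mid i,v)$ is continuous into $L^1(Q)$. It is therefore uniformly continuous and has compact range. Hence, for any $\eta'>0$, there are a Borel map $v\mapsto\hat v$ with finite range $V_0$ and a partition $\mathcal G$ as in the statement such that, for all $\alpha,i,v$,
$$\sum_j\big\|\mathbf E_Q[p^\alpha(j,\cdot\mid i,\hat v)\mid\mathcal G]-p^\alpha(j,\cdot\mid i,v)\big\|_1\le\eta',\qquad|c^\alpha(i,\hat v)-c^\alpha(i,v)|\le\eta'.$$

Let $u'$ replace each observation by a draw from $Q$ conditioned on its cell, pass these draws to $u$, and apply $\hat v$ when $u$ prescribes $v$. A step by step coupling gives an error of at most $(n+1)\eta'$. Conditionally on all its randomization, $u'$ acts before time $n$ as one of finitely many deterministic controls. We extend these by a constant action. ∎

Replace $Y$ by the set of cells of positive measure, and replace $p^\alpha$ and $\Lambda$ by their averages over cells. By Jensen's inequality, (A.3) still holds with the same $b$. For the rest of this section, then, $V$ and $Y$ are finite, and $u$ is a fixed map from finite words over $Y$ to $V$. For a word $H$, the control $w\mapsto u(Hw)$ is written $u(H\cdot)$.

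Fix $\varepsilon>0$, let $K=2^{s^2}$ be the number of Boolean matrices, and put
$$z=\max\{100,K,b,\lceil6/\varepsilon\rceil\},\qquad r_0=z,\qquad \ell_d=b^{2r_d},\qquad r_{d+1}=b^{2\ell_d}.\tag{2}$$
We shall use the inequality $x^{13}\le2^x$, valid for $x\ge100$.

Fix a word $H$. For $w=w_1\dots w_k$ define the Boolean product
$$R(w)=B(u(H),w_1)\,B(u(Hw_1),w_2)\cdots B(u(Hw_1\dots w_{k-1}),w_k),$$
the empty product being the identity. Let $Q(w)=\prod_l Q(w_l)$ and $\Lambda(w)=\prod_l\Lambda(w_l)$. If the chain starts at $i$ and is controlled by $u(H\cdot)$, then for every $\alpha$
$$\mathbf P^\alpha\{y_1\dots y_k=w\}\le Q(w)\Lambda(w),\tag{3}$$
$$\mathbf P^\alpha\{y_1\dots y_k=w,\ x_k=j\}\ge Q(w)/\Lambda(w)\quad\text{if }R(w)(i,j)=1.\tag{4}$$

Now let $w_1,w_2,\dots$ be independent with law $Q$, and write $R_k=R(w_1\dots w_k)$. The sets
$$\mathcal R_d=\{R:\ Q\{R_k=R\}\ge1/r_d\text{ for some }0\le k\le r_d\}$$
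contain the identity and increase with $d$. So there is a least $d=d(H)<K$ with $\mathcal R_d=\mathcal R_{d+1}$. For this $d$ we write $\mathcal R,r,\ell$ in place of $\mathcal R_d,r_d,\ell_d$. An action $v$ is called *permitted* at $R\in\mathcal R$ if $RB(v,y)\in\mathcal R$ for all $y$.

**Lemma 2.** *For every $k<r_{d+1}$,*
$$Q\{R_k\in\mathcal R\text{ and }u(Hw_1\dots w_k)\text{ is not permitted at }R_k\}\le bK/r_{d+1}.\tag{5}$$
*At every $R\in\mathcal R$ some action is permitted.*

**Proof.** On the event in (5), the conditional probability of $R_{k+1}\notin\mathcal R$ is at least $1/b$, by (A.3). Since $\mathcal R=\mathcal R_{d+1}$, each matrix outside $\mathcal R$ is the value of $R_{k+1}$ with probability less than $1/r_{d+1}$. This proves (5).

If no action were permitted at some $R\in\mathcal R$, the left side of (5) would be at least $1/r$ for some $k\le r$. This is impossible, because $bKr\le\ell^3<r_{d+1}$. ∎

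We define an automaton $a(H)$, called the *loop at $H$*.

1. For each $R\in\mathcal R$ fix $k_R\le r$ with $Q\{R_{k_R}=R\}\ge1/r$. At the start, draw a word $w_R$ of length $k_R$ from $Q$ conditioned on $R(w_R)=R$. These words are kept forever.
2. Keep a register holding a Boolean matrix. It starts at the identity and is multiplied on the right by $B(v,y)$ after each action $v$ and observation $y$.
3. Cut time into blocks of length $\ell$. In a block that begins with register $R$, apply $u(Hw_Rw)$, where $w$ is the word observed since the block began. If this action is not permitted at the current register, use permitted actions instead until the block ends.

The register never leaves $\mathcal R$, and the construction does not involve $\alpha$.

Fix $\alpha$. Let $g_d(j,H)$ be the expected average cost of $u(H\cdot)$ over $\ell_d$ steps from the state $j$. Let $\Delta(i,H)$ be the absolute difference between $g_{d(H)}(i,H)$ and the long run cost of $a(H)$ started at the state $i$.

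**Lemma 3.** *With $d=d(H)$,*
$$\Delta(i,H)\le z^{-2}+r(sb^r)^{1/2}\sum_{k=1}^r\Big(\mathbf E^\alpha\big[g_d(x_k,Hy_1\dots y_k)-g_d(i,H)\big]^2\Big)^{1/2},\tag{6}$$
*where the expectation refers to the initial state $i$ and the control $u(H\cdot)$.*

**Proof.** Put $D(j,w)=|g_d(j,Hw)-g_d(i,H)|$. Given the words $w_R$, let $e(j,R)$ be the probability that a nonpermitted action is prescribed during a block that begins with state $j$ and register $R$. The conditional expected average cost of such a block is within $e(j,R)$ of $g_d(j,Hw_R)$.

The register is the product of all matrices $B(v,y)$ met since the start. So if a block begins with state $j$ and register $R$, then $R(i,j)=1$ almost surely, however many blocks have passed. It follows that $\Delta(i,H)$ is at most the mean, over the words $w_R$, of
$$\sum_{R\in\mathcal R}\sum_je(j,R)+\sum_{R\in\mathcal R}\ \sum_{j:\,R(i,j)=1}D(j,w_R).\tag{7}$$

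Consider the first sum. Suppose that the observations in the block were independent with law $Q$. By (5), the probability of a nonpermitted prescription, averaged over $w_R$, would then be at most $r\ell bK/r_{d+1}$. By (3) and the Cauchy–Schwarz inequality, the mean of $e(j,R)$ is therefore at most $(b^\ell r\ell bK/r_{d+1})^{1/2}$. Thus the first sum has mean at most
$$(K^3s^2br\ell\,b^{-\ell})^{1/2}\le(\ell^82^{-\ell})^{1/2}\le z^{-2}.$$

In the second sum the empty word contributes nothing, so its mean is at most
$$r\sum_{k=1}^r\ \sum_{|w|=k}\ \sum_{j:\,R(w)(i,j)=1}Q(w)D(j,w).$$
For fixed $k$, the Cauchy–Schwarz inequality and (4) bound the inner double sum by
$$\Big(\sum_{w,j}Q(w)\Lambda(w)\Big)^{1/2}\Big(\sum_{w,j}\frac{Q(w)}{\Lambda(w)}D(j,w)^2\Big)^{1/2}\le(sb^k)^{1/2}\big(\mathbf E^\alpha D(x_k,y_1\dots y_k)^2\big)^{1/2},$$
where both sums run over the same pairs $(w,j)$ as before. ∎

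The right side of (6) need not be small for a given history. It is small on average along the trajectory of $u$, whatever the parameter.

**Proposition 1.** *Let the chain be controlled by $u$, and put $H_t=y_1\dots y_t$. For every $\alpha$ and every $n\ge\ell_{K-1}$,*
$$n^{-1}\sum_{t<n}\mathbf E^\alpha\Delta(x_t,H_t)\le2z^{-2}.$$

**Proof.** Fix $d<K$ and write $r=r_d$, $\ell=\ell_d$. Let $\mathcal F_t$ be generated by the states and observations up to time $t$, and put
$$G_t=g_d(x_t,H_t)=\ell^{-1}\mathbf E^\alpha\Big[\sum_{k=t}^{t+\ell-1}c^\alpha(x_k,v_k)\,\Big|\,\mathcal F_t\Big].$$
Then $0\le G_t\le1$, and $|\mathbf E^\alpha[G_{t+k}\mid\mathcal F_t]-G_t|\le k/\ell$ for $k\le r$. Hence
$$\mathbf E^\alpha(G_{t+k}-G_t)^2\le\mathbf E^\alpha G_{t+k}^2-\mathbf E^\alpha G_t^2+2k/\ell .$$
By telescoping, the average of the right side over $t<n$ is at most $k/n+2k/\ell\le3r/\ell$.

Now apply (6) at $(x_t,H_t)$ and use Jensen's inequality. The histories with $d(H_t)=d$ contribute to the average of the last term of (6) at most
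$$r^2(3srb^r/\ell)^{1/2}=(3sr^5b^{-r})^{1/2}\le(r^72^{-r})^{1/2}\le r^{-3}\le K^{-1}z^{-2}.$$
It remains to sum over $d<K$. ∎

## 3. Uniform approximation by automata

It would be natural to follow $u$ up to a uniformly distributed time and then enter the loop. This would bias the cost, because the block length depends on the history. The random tiling in the next proof corrects the bias.

**Theorem 1.** *Assume (A.1)–(A.3), let $\varepsilon>0$, and define $r_K$ by (2). For every control $u$ and every $n\ge r_K$ there is an automaton $a$ such that*
$$|J^\alpha(a)-J_n^\alpha(u)|\le\varepsilon\qquad\text{for all }\alpha\in A.$$

**Proof.** Apply Lemma 1 with $\eta=1/z$. Since mixtures of automata are automata, it suffices to obtain the bound $5/z$ for a deterministic $u$ in the finite model of Section 2. Put $\ell(t)=\ell_{d(H_t)}$, $g(t)=g_{d(H_t)}(x_t,H_t)$ and $\bar\ell=\ell_{K-1}$. Note that $\bar\ell/n\le1/z$.

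Along the trajectory of $u$ we lay tiles on the time axis. Time $0$ is *free*. At a free time $t$ a coin is tossed with success probability $z/\ell(t)$. On success, $[t,t+\ell(t))$ is a *tile* and the next free time is $t+\ell(t)$. On failure, $t$ is a *gap* and $t+1$ is free.

Let $\chi_t$ be the indicator that a tile starts at $t$, and let $\gamma$ be the expected proportion of gaps in $[0,n)$. Gaps are free times and tiles are disjoint, so
$$zn\gamma\le\mathbf E^\alpha\sum_{t<n}\chi_t\ell(t)\le n+\bar\ell\le2n .$$
Thus $\gamma\le2/z$.

The automaton $a$ draws $U$ uniformly from $\{0,\dots,n-1\}$. It follows $u$ and tosses the coins. If a tile containing $U$ starts at time $t$, it switches at that moment to $a(H_t)$ and stays with it forever. If $U$ is a gap, it uses a constant action from then on. Finitely many memory states suffice for this.

Put $\omega_t=n^{-1}\chi_t\min\{\ell(t),n-t\}$ and $X=\mathbf E^\alpha\sum_{t<n}\omega_tg(t)$. Since $\mathbf E^\alpha[\omega_t\mid\mathcal F_t]\le z/n$, Proposition 1 gives
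$$\mathbf E^\alpha\sum_{t<n}\omega_t\Delta(x_t,H_t)\le2/z .$$
Given the trajectory and the coins, $\omega_t$ is the probability of a switch at $t$. No switch occurs with probability $\gamma$. Therefore
$$-2/z\le J^\alpha(a)-X\le\gamma+2/z.\tag{8}$$

Given $\mathcal F_t$, the variable $\chi_t$ is independent of the future trajectory of $u$. Hence $\mathbf E^\alpha\sum_{t<n}\chi_t\ell(t)g(t)$ is the expected total cost incurred by $u$ in the tiles that start before $n$. At most one of these extends beyond $n$, so
$$-\bar\ell/n\le J_n^\alpha(u)-X\le\gamma+\bar\ell/n.\tag{9}$$
From (8) and (9) we get $|J^\alpha(a)-J_n^\alpha(u)|\le\gamma+2/z+\bar\ell/n\le5/z$. ∎

When $V$ and $Y$ are finite, the construction uses only $u,n,\varepsilon,B,Q$ and $b$. One automaton then serves for all costs and all models sharing these data. Some restriction like (A.1) and (A.3) is necessary: consider a chain that moves with probability $\alpha\in[0,1]$ from a state of cost $0$ to an absorbing state of cost $1$.

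Write $\log^{(d)}$ for the $d$ times iterated logarithm. Theorem 1 gives an error of order $1/\log^{(2K)}n$. In particular, for large $n$ and with $C$ depending only on $b$,
$$\lambda^\alpha\le\inf_uJ_n^\alpha(u)+C/\log^{(2K)}n .$$
No computable bound can hold in the opposite direction, because $\lambda^\alpha$ cannot be approximated algorithmically [7]. We now show that the iterated logarithm is a feature of the problem itself.

**Theorem 2.** *For every $d\ge1$ there is a model with $2d+1$ states, $d+1$ actions, one parameter value and one observation value in which $J(u)=1$ for every control, while for some $C_d>0$ and all large $n$,*
$$\inf_uJ_n(u)\le1-C_d/\log^{(d)}n .$$

**Proof.** The states are $0,\dots,2d$, the actions are $0,\dots,d$, and $x_0=0$.

- Action $0$ sends each odd state to $0$ with probability $1/2$. Otherwise it changes nothing.
- Action $l\ge1$ sends all states below $2l-1$ to $2l-1$, sends $2l-1$ to $2l$, and fixes the other states.

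The cost is $0$ when a nonzero action is applied in state $0$, and is $1$ otherwise.

Consider an automaton. Suppose that a recurrent class of the joint chain of state and memory contains a point of cost $0$. The memory is itself a Markov chain, and its values in this class form a closed communicating set. Let $l\ge1$ be the largest action they prescribe. Starting from state $0$, the first use of $l$ leads to $2l-1$. With positive probability the chain stays there until the next use of $l$. It then enters $2l$, which it never leaves. This contradicts recurrence. So every automaton has cost $1$, and by Theorem 1 so does every control.

Next let $T_1\ge2d+6$ be a power of two, put $T_{l+1}=2^{T_l/2}$, and let $n\le T_{d+1}$. At time $t$ apply the largest $l\le d$ such that $T_l$ divides $t$, or action $0$ if there is none. Let $t<n$ be a multiple of $T_1$. The state $x_t$ is odd with probability at most $2^{1-T_1}\le1/T_1$.

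Suppose that $x_t=2l$ with $l\ge1$, and consider the last entrance into $2l$. It occurred from $2l-1$ at a multiple $t'$ of $T_l$, and no action larger than $l$ has been used since. There are thus at most $T_{l+1}/T_l$ possible values of $t'$. For each of them, $x_{t'}=2l-1$ requires the chain to have stayed at $2l-1$ through at least $T_l/2$ uses of action $0$. This has probability at most $1/T_{l+1}$. Hence $\mathbf P\{x_t=2l\}\le1/T_l$.

It follows that $\mathbf P\{x_t\ne0\}\le(d+1)/T_1\le1/2$, and so $J_n\le1-1/(2T_1)$. The least admissible $T_1$ with $T_{d+1}\ge n$ is $O(\log^{(d)}n)$. ∎

The height of the tower needed in Theorem 1 therefore lies between $\lfloor(s-1)/2\rfloor$ and $2^{s^2+1}$. We do not determine it more precisely.

## 4. Bayesian and minimax adaptive control

The following fact on finite Markov chains is standard.

**Lemma 4.** *For every automaton $a$, the function $\alpha\mapsto J^\alpha(a)$ is continuous, and $J_n^\alpha(a)\to J^\alpha(a)$ uniformly in $\alpha$.*

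**Proof.** The transition matrix $\Pi$ of state and memory is continuous in $\alpha$, and by (A.1) its zero pattern is constant. The algebraic multiplicity of the eigenvalue $1$ equals the number of recurrent classes and so is constant. Hence the corresponding eigenprojection $\Pi_*$ is continuous in $\alpha$. Both assertions now follow from
$$n^{-1}\sum_{k<n}\Pi^k-\Pi_*=n^{-1}(I-\Pi^n)(I-\Pi+\Pi_*)^{-1}.\qquad∎$$

For a prior $\nu$ on $A$ and a continuous function $f$ on $A$, put
$$\lambda(\nu)=\inf_u\int J^\alpha(u)\,\nu(d\alpha),\qquad\Gamma(f)=\inf_u\sup_\alpha\,[J^\alpha(u)-f(\alpha)].$$
In what follows $u$ ranges over all controls and $a$ over automata.

**Theorem 3.** *Under (A.1)–(A.3), for every prior $\nu$ and every continuous $f$,*
$$\lambda(\nu)=\inf_a\int J^\alpha(a)\,d\nu=\lim_{n\to\infty}\inf_u\int J_n^\alpha(u)\,d\nu,\tag{10}$$
$$\Gamma(f)=\inf_a\sup_\alpha[J^\alpha(a)-f(\alpha)]=\lim_{n\to\infty}\inf_u\sup_\alpha[J_n^\alpha(u)-f(\alpha)]=\max_\nu\Big[\lambda(\nu)-\int f\,d\nu\Big].\tag{11}$$

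**Proof.** In both lines the second equality follows from Theorem 1 in one direction and from Lemma 4 in the other. By Fatou's lemma, $\int J^\alpha(u)\,d\nu\ge\limsup_n\int J_n^\alpha(u)\,d\nu$. This completes the proof of (10).

Let $\Gamma'$ be the infimum over automata in (11). Clearly
$$\Gamma'\ge\Gamma(f)\ge\lambda(\nu)-\int f\,d\nu\qquad\text{for every }\nu .$$
We conclude by the usual separation argument of decision theory. By Lemma 4, the functions $\alpha\mapsto J^\alpha(a)-f(\alpha)$ form a convex subset of $C(A)$. It is disjoint from the open convex set $\{\varphi:\max\varphi<\Gamma'\}$. A separating functional is positive, since it is bounded above on the latter set. After normalization it is a prior $\nu$ with $\int[J^\alpha(a)-f(\alpha)]\,d\nu\ge\Gamma'$ for all $a$. By (10), $\lambda(\nu)-\int f\,d\nu\ge\Gamma'$. ∎

By Lemma 4, a nearly optimal automaton in (10) or (11) is also nearly optimal for all sufficiently long finite horizons. In the Bayesian case the assumptions can be removed altogether.

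**Corollary 1.** *Let $V$ and $Y$ be finite. Then (10) holds for every Borel prior on the set of all models $(p,c,\mu)$ with finitely many states, even if the number of states and the zero pattern are unknown.*

**Proof.** Fix $\eta>0$. For suitable $s_0$ and $\beta>0$, the models with at most $s_0$ states and with all positive values of $p$ at least $\beta$ form a set $A$ of prior mass at least $1-\eta$. Conditioning on $A$ changes every integral in (10) by at most $\eta$.

The set $A$ is a finite disjoint union of compact sets $A_l$, each with a fixed state space and zero pattern. Take the disjoint union of these state spaces. For $\alpha\in A_l$, start in the $l$th part and use the model $\alpha$ there. On every other part $l'$ use a fixed member of $A_{l'}$. This family has the same costs and satisfies (A.1)–(A.3). Apply Theorem 3 and let $\eta\to0$. ∎

Call a control *$\varepsilon$-self-optimizing* if $J^\alpha(u)\le\lambda^\alpha+\varepsilon$ for all $\alpha$. Taking $f(\alpha)=\lambda^\alpha$ in (11), we obtain

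**Corollary 2.** *Assume (A.1)–(A.3), and suppose that $\lambda^\alpha$ is continuous in $\alpha$. The following are equivalent:*

(i) *for every $\varepsilon>0$ there is an $\varepsilon$-self-optimizing control;*

(ii) *for every $\varepsilon>0$ there is an $\varepsilon$-self-optimizing automaton;*

(iii) *$\lambda(\nu)=\int\lambda^\alpha\,\nu(d\alpha)$ for every prior $\nu$.* ∎

Priors with finite support are not enough in (11). The next example uses the mechanism of the Banach–Tarski paradox; see [11] for a related use of nonamenability in Bayesian games.

**Example.** Let $A=SO(3)$, and let $\rho_1,\dots,\rho_d\in A$ freely generate a free group. The state $(l,\sigma)$ is drawn uniformly from $\{1,\dots,d\}\times\{0,1\}$ and never moves. It is observed through (1) with $h^\alpha(l,\sigma)=(l,\rho_l^\sigma\alpha)\in\mathbb R^{10}$. The actions are $0$ and $1$, and the cost is $\mathbf 1\{v\ne\sigma\}$. Clearly $\lambda^\alpha=0$ for all $\alpha$.

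Under the Haar prior the signal $h^\alpha(l,\sigma)$ is independent of $\sigma$. Hence $\Gamma(0)=1/2$.

On the other hand, each signal $(l,\zeta)$ is compatible with exactly two parameters, $\zeta$ and $\rho_l^{-1}\zeta$. Viewed as edges between these parameters, the signals form a forest of degree $2d$ on $A$. Given a finite set $F\subset A$, choose a root in each tree meeting $F$. If $\alpha\in F$, averaging the observations eventually identifies the edge. Choose the action that is correct for its endpoint farther from the root. For each $\alpha\in F$ this is wrong on at most one of the $2d$ edges. Thus the minimax cost is at most $1/(2d)$ on every finite subset of $A$, however dense, and is $1/2$ on $A$.

## 5. Nearly self-optimizing controls under white noise

The optimal cost can be discontinuous under (A.1)–(A.3), as the probabilistic automata of [6] show. We prove that this cannot happen for the observations of [4], even when the chain is not ergodic.

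Throughout this section the model is (1), with zero entries of $P^{v\alpha}$ independent of $\alpha$ and positive entries at least $\beta$. We also assume

**(A.4)** $h$, $c$ and $\mu$ do not depend on $\alpha$, and $h(1),\dots,h(s)$ are distinct vertices of their convex hull.

This includes the indicator signals $h(j)=h_je_j$ with $h_j\ne0$.

Let $Q_i$ be the law of an observation in state $i$, and fix $\delta>0$. By (A.4), for each $j$ there is a distant half-space $Y_j$ with $Q_i(Y_j)\le(\delta/s)Q_j(Y_j)$ for all $i\ne j$. Given an observation $y$, draw $j$ uniformly and, if $y\in Y_j$, *announce* $j$ with probability $\min_iQ_i(Y_i)/Q_j(Y_j)$. In every state a correct announcement has the same probability $\theta=\theta(\delta)>0$, and a wrong one has probability at most $\delta\theta$. So the time $\tau\ge1$ of the first announcement has mean at most $1/\theta$, and that announcement is wrong with probability at most $\delta$.

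Fix $\alpha$. Let $W(\pi)$ be the optimal long run cost for the initial law $\pi$, and let $W_i$ be that for the initial state $i$. The function $W$ is 1-Lipschitz in total variation. At time $\tau$ one may switch to a nearly optimal control for the announced state. Hence, for every control,
$$W(\pi)\le\mathbf E^\alpha_\pi W_{x_\tau}+\delta.\tag{12}$$

We use end components on sets of states, as was done in [1], [2] for models in which the state is occasionally revealed exactly. For a nonempty $S\subset E$, let $Sv$ be the set of states reachable from $S$ in one step under $v$. The *successors* of the pair $(S,v)$ are $Sv$ and its one-point subsets. An *end component* is a nonempty collection of pairs whose sets include all successors of its pairs, and in which any set can be reached from any other by passing to such successors.

Distinct maximal end components have no set in common. If $S$ is a set of an end component, then it is a successor of one of its pairs, so every $\{i\}\subset S$ is also a set of that component. The states occurring in one maximal end component form a *class*. A pair is *inner* if it belongs to an end component. The time $k$ is *irreversible* if $(\{x_k\},v_k)$ is not inner. At all other times, $x_k$ and $x_{k+1}$ lie in the same class.

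**Lemma 5.** *The expected number of irreversible times is at most a constant $M$, independent of the parameter, the initial law and the control.*

**Proof.** Put $L=2^s$. Gather the sets of each maximal end component into one group, and let every other set form a group by itself. We claim that the groups can be given ranks $0,1,\dots$ so that every pair $(S,v)$ which is not inner has a successor of lower rank than $S$.

It suffices to find, among the groups not yet ranked, one in which every such pair has a successor already ranked. If there were none, choose in each unranked group a pair that is not inner and has only unranked successors. Add the inner pairs of these groups. A closed strongly connected part of the resulting system is an end component containing one of the chosen pairs, a contradiction.

Let $r(i)<L$ be the rank of $\{i\}$, and let $N$ be the number of irreversible times. The laws $Q_i$ have a common component of some mass $\kappa\in(0,1/2]$. We may therefore regard each observation as being *blank*, that is, drawn from that component, independently with probability $\kappa$. Put $\kappa_0=(\kappa\beta^L)^L$. We prove by induction on $r=r(i)$ that, for every control,
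$$\mathbf P_i\{N\le r\}\ge\kappa_0^{\,r}.\tag{13}$$

Up to the first irreversible time $t$ the rank of the state stays $r$. If $t=\infty$, as must be the case when $r=0$, then $N=0$. Otherwise consider an observer who knows $x_t$, everything known to the controller, which observations are blank, and the state at each nonblank time. The support $S$ of his conditional law starts at $\{x_t\}$ and moves to a successor at every step. During the first $L$ steps, each successor has conditional probability at least $\kappa\beta^L$.

So, with probability at least $\kappa_0$, the rank of $S$ falls at every step until an inner pair is met. The state then has the same rank as $S$. On this event, $r(x_{t+l})\le r-l$ for some $l\ge1$. Applying the induction hypothesis at the first such time proves (13).

Thus $\mathbf P\{N\ge L\}\le1-\kappa_0^L$ from every starting state. Restarting after every $L$ irreversible times gives $\mathbf EN\le L\kappa_0^{-L}$. ∎

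**Lemma 6.** *$W_i$ is constant on each class.*

**Proof.** Let $\mathcal C$ be a maximal end component, and let $\overline W$ be the maximum of $W_i$ on its class. If $\pi$ is carried by a set of $\mathcal C$, the actions of $\mathcal C$ can keep the state in the class forever. So (12), with $\delta\to0$, gives $W(\pi)\le\overline W$.

Take $i$ in the class with $W_i=\overline W$. Apply fixed actions leading from $\{i\}$ through pairs of $\mathcal C$ to $S=\{i\}v_0\cdots v_{k-1}$. The filter $\pi_k$ is carried by $S$, and
$$\overline W=W_i\le\mathbf EW(\pi_k)\le\overline W .$$
Hence $W(\pi_k)=\overline W$ almost surely.

For $j\in S$, an announcement of $j$ at time $k$ is correct with conditional probability at least $\beta^k/(\beta^k+\delta)$. As $\delta$ is arbitrary, the essential supremum of $\pi_k(j)$ is $1$. By continuity of $W$ we get $W_j=\overline W$. Every state of the class is reached from $i$ by finitely many such passages. ∎

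Call $\alpha'$ *$\eta$-close* to $\alpha$ if, for all $v$, corresponding rows of $P^{v\alpha}$ and $P^{v\alpha'}$ differ by at most $\eta$ in total variation.

**Lemma 7.** *For every $\varepsilon>0$ there is $\eta>0$, independent of $\alpha$, with the following property. Let $\alpha'$ be $\eta$-close to $\alpha$, and let $Z$ be a recurrent class of state and memory for some automaton, with average cost $\bar c$ under $\alpha'$. Then $W_i\le\bar c+\varepsilon$ for every state $i$ occurring in $Z$.*

**Proof.** For a memory state $m$ occurring in $Z$, let $v(m)$ be its action and put $S(m)=\{i:(i,m)\in Z\}$. The laws $Q_i$ are equivalent, so whether the memory can pass from $m$ to $m'$ does not depend on the state. If it can, then $S(m)v(m)\subset S(m')$, and we call $(S(m),v(m),S(m'))$ a *move*.

A controller who knows that the state lies in $S$ may apply any move $(S,v,S')$, and then knows that it lies in $S'$. The moves and the positive transition probabilities define a graph on the pairs $(i,S(m))$ with $i\in S(m)$. This graph is strongly connected, because $Z$ is. It has at most $sL$ vertices, whatever the size of the automaton.

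Fix $n$. By stationarity there is $(j_*,m_*)\in Z$ from which the expected $n$-step average cost under $\alpha'$ is at most $\bar c$. Under $\alpha$ it is then at most $\bar c+n\eta$.

A *trial* from a known set $S$ consists in choosing $i\in S$ uniformly and applying the moves of a shortest nonempty path from $(i,S)$ to $(j_*,S(m_*))$. It lasts at most $sL$ steps and surely ends in $S(m_*)$. It ends at $j_*$ with probability at least $\kappa_1=\beta^{sL}/s$. Repeat trials until $j_*$ is announced at the end of one. This takes at most $1/(\kappa_1\theta)$ trials on average, and the announcement is wrong with probability at most $\delta/\kappa_1$.

Now run the automaton from $m_*$ for $n$ steps. Even after a wrong announcement, state and memory lie in $Z$. So at the end the state is known to lie in some $S(m)$, and the procedure can begin again. Its long run cost under $\alpha$ is at most
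$$\bar c+n\eta+\delta/\kappa_1+sL/(\kappa_1\theta n).$$
Choose $\delta$, then $n$, then $\eta$. ∎

**Theorem 4.** *In the white noise model of this section, under (A.4), $\lambda^\alpha$ is continuous in $\alpha$. Hence conditions (i)–(iii) of Corollary 2 are equivalent, and the least worst case loss is*
$$\inf_u\sup_\alpha[J^\alpha(u)-\lambda^\alpha]=\inf_a\sup_\alpha[J^\alpha(a)-\lambda^\alpha]=\max_\nu\Big[\lambda(\nu)-\int\lambda^\alpha\,d\nu\Big].$$

**Proof.** Fix $\varepsilon>0$ and put $\delta=\varepsilon/(M+1)$. Take $\eta\le\delta\theta$ small enough for Lemma 7, and let $\alpha'$ be $\eta$-close to $\alpha$. By (10) there is an automaton $a$ with $J^{\alpha'}(a)\le\lambda^{\alpha'}+\varepsilon$. Run it under $\alpha'$, making announcements on the side. The function $W$ still refers to $\alpha$.

We single out *rounds*. The first begins at time $0$. Each round ends at the first announcement after its beginning. The next begins at the first irreversible time not earlier than that end. By Lemma 5 the expected number of rounds is at most $M+1$, and by Lemma 6 $W_{x_k}$ does not change outside the rounds.

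During one round, the processes with parameters $\alpha$ and $\alpha'$ can be coupled so that they separate with probability at most $\eta/\theta\le\delta$. Thus (12) holds under $\alpha'$ with $2\delta$ in place of $\delta$. Applying it conditionally at the beginning of each round and summing, we get
$$\lambda^\alpha=W(\mu)\le\mathbf E^{\alpha'}\lim_kW_{x_k}+2\delta(M+1).$$
By Lemma 7 the limit exceeds the average cost of the recurrent class eventually reached by at most $\varepsilon$. Therefore
$$\lambda^\alpha\le J^{\alpha'}(a)+3\varepsilon\le\lambda^{\alpha'}+4\varepsilon .$$
Exchanging $\alpha$ and $\alpha'$ proves continuity. The remaining assertions follow from Theorem 3. ∎

In particular, for the expected cost, the conclusion of [4] requires neither positive transition matrices nor reports of the cost.

**Corollary 3.** *In the setting of Theorem 4, let $h(j)=h_je_j$ with $h_j\ne0$, and suppose that every state can be reached from every other under some sequence of actions. Then for every $\varepsilon>0$ there is an $\varepsilon$-self-optimizing automaton.*

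**Proof.** The sets reachable from one-point sets, taken with all actions, form an end component. By Lemma 6, (12) and the inequality $W(\pi)\ge\sum_i\pi(i)W_i$, we have $W\equiv\lambda^\alpha$. An automaton that is $\varepsilon/s$-optimal for the uniform initial law is thus $\varepsilon$-optimal from every state. By Lemma 4, Theorem 4 and compactness, there is a finite list of automata containing, for each $\alpha$, one that is $2\varepsilon$-optimal from every state.

Draw actions independently from a countable dense subset of $V$, giving each $v$ in it a probability $q(v)>0$. The chain is then irreducible, with some invariant law $\bar\pi$. The time averages of $\mathbf 1\{v_k=v\}\,y_k^iy_{k+1}^j$ converge almost surely to
$$h_ih_j\,q(v)\,\bar\pi(i)\,P^{v\alpha}(i,j).$$
The infinite record therefore determines all transition matrices, and with them the first suitable automaton on the list.

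Under any prior $\nu$, this automaton can be guessed from a finite part of the record with error probability at most $\varepsilon$. Switching to the guess gives $\lambda(\nu)\le\int\lambda^\alpha\,d\nu+3\varepsilon$. Since $\varepsilon$ is arbitrary, condition (iii) of Corollary 2 holds. ∎

## References

[1] A. Asadi, K. Chatterjee and D. Lurie, *The complexity of approximating the value in revealing POMDPs with long-run average objectives*, arXiv:2609.01099 (2026).

[2] M. Belly, N. Fijalkow, H. Gimbert, F. Horn, G. A. Pérez and P. Vandenhove, *Revelations: a decidable class of POMDPs with omega-regular objectives*, Proc. AAAI (2025).

[3] K. Chatterjee, R. Saona and B. Ziliotto, *Finite-memory strategies in POMDPs with long-run average objectives*, Math. Oper. Res. 47 (2022), 100–119.

[4] G. B. Di Masi and Ł. Stettner, *On adaptive control of a partially observed Markov chain*, Appl. Math. (Warsaw) 22 (1994), 165–180.

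[5] E. Even-Dar, S. M. Kakade and Y. Mansour, *Reinforcement learning in POMDPs without resets*, Proc. IJCAI (2005).

[6] H. Gimbert and Y. Oualhadj, *Probabilistic automata on finite words: decidable and undecidable problems*, Proc. ICALP (2010).

[7] O. Madani, S. Hanks and A. Condon, *On the undecidability of probabilistic planning and related stochastic optimization problems*, Artificial Intelligence 147 (2003), 5–34.

[8] J. Renault, *Uniform value in dynamic programming*, J. Eur. Math. Soc. 13 (2011), 309–330.

[9] D. Rosenberg, E. Solan and N. Vieille, *Blackwell optimality in Markov decision processes with partial observation*, Ann. Statist. 30 (2002), 1178–1193.

[10] A. Russo, A. M. Metelli and M. Restelli, *Achieving $\widetilde O(\sqrt T)$ regret in average-reward POMDPs with known observation models*, Proc. AISTATS (2025), arXiv:2501.18790.

[11] R. S. Simon and G. Tomkowicz, *A Bayesian game without $\varepsilon$-equilibria*, Israel J. Math. 227 (2018), 215–231.

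[12] X. Venel and B. Ziliotto, *Strong uniform value in gambling houses and partially observable Markov decision processes*, SIAM J. Control Optim. 54 (2016), 1983–2008.
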